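# Minimum Cost Network Error Correction Flow Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiao, Li, Zhao, Xu, and Wang asked for a general method of finding the cheapest flow that supports reliable communication when an omniscient adversary controls any $z$ edges. We prove lower bounds on such methods, for acyclic networks with one source and one sink and with no restriction on the code. When $z$ is part of the input, it is NP-hard to tell whether the minimum cost is zero or positive, so no polynomial-time algorithm has a finite approximation ratio unless P = NP. With identical prices on all $|\mathcal E|$ edges, the ratio $|\mathcal E|^{1-\varepsilon}$ is NP-hard to achieve, while disjoint paths achieve $|\mathcal E|$. We also prove an unconditional bound for linear programs whose constraints do not depend on the prices. For an absolute constant $\delta>0$, every $z\ge1/\delta$, and every $n\ge z^{1/\delta}$, there is a network with at most $n$ edges on which estimating the minimum cost within a factor $n^{\delta}$ requires $n^{\delta z}$ inequalities. All these results come from one construction, which realizes the covering polyhedron of a constraint satisfaction problem exactly as the projection of a face of the feasible flow region.**

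***Index Terms*—Byzantine adversary, network error correction, minimum cost, hardness of approximation, extended formulations.**

## I. Introduction

Network error correction protects a message against an adversary who can rewrite the symbols on any $z$ edges. If all edges of an acyclic network have the same capacity, the best rate is determined by a minimum cut [2]. Kim, Ho, Effros, and Avestimehr [3] showed that unequal capacities change the problem. Edges that cross a cut backwards become useful, and intermediate vertices may have to detect errors by nonlinear operations. Kosut, Tong, and Tse [4] found related effects for adversarial vertices.

Xiao *et al.* [1] put a price on every edge and sought the cheapest flow that supports a given rate. They characterized feasibility, bounded the cost from below by two linear programs, and gave a polynomial-time allocation on disjoint paths. They left the general problem open. It is natural to hope that a stronger linear program or a better allocation rule would at least approximate the optimum.

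The earlier hardness results known to us leave room for this hope. Huang, Ho, Langberg, and Kliewer [6] reduced multiple-unicast network coding to the correction of one error on a prescribed subset of the edges. Their reduction concerns whether one exact rate is achievable. Network interdiction [7], secrecy capacity with unequal links [8], and maximum robust flow [10] are NP-hard to compute exactly. Interdiction, in which the adversary deletes edges, nevertheless has a $2(|\mathcal V|-1)$-approximation [9].

We show that approximation fails when the adversary forges symbols. The reason is that an expensive edge can be useful while carrying a single bit. The following example uses the comparison-bit idea of [3], [4].

*Example 1:* Let $z=1$. The source has one edge to the sink and one edge to a vertex $u$, which has three parallel edges to the sink. A fourth vertex receives three parallel edges from each of the source and $u$. It has one edge to the sink, and only this edge has a positive price. The message is copied on all free edges. The fourth vertex reports with one bit whether the values held by the source and by $u$ agree. If the sink's two copies agree, they are correct. Otherwise the error has been spent on one of them, and the bit tells which. The cost per message bit therefore tends to zero, although any three edge-disjoint paths use the priced edge.

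With many such bits, the adversary must choose errors whose alarms can be silenced together. We turn this choice into a constraint satisfaction problem and obtain the following results. In items 2) and 3), $z$ is part of the input.

1) For every constraint satisfaction instance, we construct an acyclic network and determine a projection of a face of its feasible region exactly (Theorem 1).

2) With prices in $\{0,1\}$ and rate one, it is NP-hard to distinguish minimum cost $0$ from minimum cost at least $1$. The task is W[1]-hard with parameter $z$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $h(z)|\mathcal E|^{o(z/\log z)}$ for any computable $h$ (Theorem 2).

3) With identical prices, approximation within $|\mathcal E|^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$ (Theorem 3). Thus the exponent in the ratio $|\mathcal E|$ of disjoint-path allocation is optimal unless P = NP. The capacity of a given flow is NP-hard to approximate within any fixed power of $|\mathcal E|$ (Corollary 1).

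4) For every sufficiently large $z$, linear programs with price-independent constraints need $|\mathcal E|^{\Omega(z)}$ inequalities in the worst case, even to come within a small fixed power of $|\mathcal E|$ of the minimum cost (Theorem 4). This needs no complexity assumption.

*Paper Outline:* Section II fixes the model, and Section III gives the construction. Sections IV and V derive the lower bounds for algorithms and for linear programs. Section VI concludes. Three lemmas are proved in the appendices.

*Notations:* We write $[k]=\{1,\dots,k\}$. For a flow $\mathbf f=(f_e:e\in\mathcal E)$ and a set $\mathcal L\subseteq\mathcal E$, we put $f(\mathcal L)=\sum_{e\in\mathcal L}f_e$. Logarithms are binary.

## II. Problem Formulation

A network is a directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$ with a source $v_s$ and a sink $v_t$. Parallel edges are allowed unless stated otherwise.

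Let $R>0$. A code of length $N$ and rate $R$ on a flow $\mathbf f\ge\mathbf 0$ has at least $2^{NR}$ messages and gives edge $e$ an alphabet of at most $2^{Nf_e}$ symbols. The edges transmit in topological order. The symbols leaving $v_s$ are functions of the message, and those leaving any other vertex are functions of the symbols it receives. These functions are arbitrary.

An edge is *in error* if it delivers a symbol other than the one sent. The code is *$z$-error-correcting* if the symbols received by $v_t$ determine the message whenever at most $z$ edges are in error. Every edge is open to attack.

As in [1], the feasible region $\mathcal F_{R,z}$ is the closure of the set of flows that carry such a code. It is closed under increasing any coordinate. The codes of [1] operate in time slots, which gives the same region in an acyclic network: a slotted code is a code in the above sense, and a code in the above sense can be pipelined with vanishing loss of rate.

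*Definition 1 (Minimum Cost [1]):* For prices $\boldsymbol\psi\ge\mathbf 0$, let
$$\mathrm{Opt}(\boldsymbol\psi)=\inf\{\langle\boldsymbol\psi,\mathbf f\rangle:\mathbf f\in\mathcal F_{R,z}\}.$$

An algorithm has *ratio* $\rho$ if it outputs a number between $\mathrm{Opt}$ and $\rho\cdot\mathrm{Opt}$ on every instance with $\mathcal F_{R,z}\neq\varnothing$. It need not produce a flow or a code.

## III. Networks With a Prescribed Feasible Region

### A. Construction

A *constraint instance* $\Gamma$ has variables $1,\dots,k$, a domain $[q]$, and $c\ge1$ constraints. Constraint $j$ consists of a scope $\mathcal I_j\subseteq[k]$ with $1\le|\mathcal I_j|\le d$ and a nonempty list $\mathcal T_j\subseteq[q]^{\mathcal I_j}$ of allowed tuples. Every variable belongs to some scope. For an assignment $x\in[q]^k$, let $x^{(j)}$ be its restriction to $\mathcal I_j$. The assignment is a *solution* if $x^{(j)}\in\mathcal T_j$ for all $j$.

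Put
$$z_0=(d+1)c+k,$$
and fix an integer $z\ge z_0$. A *trunk* is a set of $2z+1$ parallel edges. The network $\mathcal G(\Gamma,z)$ has three kinds of edges, called data, alarm, and test edges. It consists of the following parts.

1) *Direct edges.* There are $2z-z_0$ data edges from $v_s$ to $v_t$.

2) *Lanes.* For each constraint $j$ there are $d+1$ directed paths, called its lanes. Every lane starts at $v_s$ and otherwise uses new vertices. A lane of constraint $j$ has $|\mathcal T_j|$ data edges, labelled bijectively by $\mathcal T_j$. A data trunk joins its last vertex to $v_t$.

3) *Gates.* For each $i\in[k]$ and $a\in[q]$ there is a vertex $g_{i,a}$ with a single alarm edge to $v_t$, called its gate edge.

4) *Monitors.* Each lane edge $(u,v)$ has a new vertex, its monitor, which receives a data trunk from $u$ and another from $v$. If the edge belongs to constraint $j$ and has label $\tau$, the monitor has an alarm trunk to $g_{i,\tau_i}$ for every $i\in\mathcal I_j$.

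5) *Tests.* On the first lane of constraint $j$, the edge $(u,v)$ with label $\tau$ has a parallel test edge $e_{j,\tau}$, and $v$ has an alarm trunk to $v_t$. Test edges are not counted as lane edges.

The network is acyclic, as the order source, lanes, monitors, gates, sink shows. Its size is
$$|\mathcal E|=O\Big(d^2z\sum_j|\mathcal T_j|+kq\Big).\tag{1}$$
Let $\mathcal E_{\rm al}$ be the set of alarm edges.

### B. An Exact Description of a Face

The *covering polyhedron* of $\Gamma$ is
$$\mathcal W_R(\Gamma)=\Big\{\mathbf w=(w_{j,\tau})\ge\mathbf 0:\ \sum_{j=1}^c w_{j,x^{(j)}}\ge R\text{ for every solution }x\Big\}.$$
Let $\mathbf f[\mathbf w]$ be the flow with value $R$ on data edges, $0$ on alarm edges, and $w_{j,\tau}$ on $e_{j,\tau}$.

*Theorem 1 (Realization):* The following hold in $\mathcal G(\Gamma,z)$.

1) For every $\mathbf f\in\mathcal F_{R,z}$ and every solution $x$,
$$f(\mathcal E_{\rm al})+\sum_{j=1}^c f_{e_{j,x^{(j)}}}\ge R.\tag{2}$$

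2) For every $\mathbf w\in\mathcal W_R(\Gamma)$, we have $\mathbf f[\mathbf w]\in\mathcal F_{R,z}$.

*Interpretation:* The flows in $\mathcal F_{R,z}$ that vanish on the alarm edges form a face. By the theorem, its projection on the test edges is exactly $\mathcal W_R(\Gamma)$. In particular, $\mathcal F_{R,z}$ is never empty.

To confuse the sink, the adversary must corrupt every lane. The position of an error selects a tuple and raises alarms at the gates named by that tuple. The budget is enough to silence only one gate per variable, so the selected tuples must agree. This way of enforcing agreement is in the spirit of Wood's reduction from cliques to interdiction [7]. The proof of part 1) adapts the confusion arguments of [3, Lemma 6] and [5].

Part 2) uses the following lemma, proved in Appendix A.

*Lemma 1:* Let $\mathbf w\in\mathcal W_R(\Gamma)$, $N\ge1$, $\ell=\lceil NR\rceil$, and $\kappa=\lceil k\log q\rceil+2$. There are binary matrices $H_{j,\tau}$ with $\lceil Nw_{j,\tau}\rceil+\kappa$ rows and $\ell$ columns such that, for every solution $x$, the map
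$$m\mapsto\big(H_{j,x^{(j)}}m:j\in[c]\big)$$
is injective on $\mathbb F_2^\ell$.

*Proof of Theorem 1:* (1) Inequality (2) defines a closed set, so it suffices to treat a flow that carries a $z$-error-correcting code. Suppose that (2) fails for a solution $x$. Put
$$\mathcal L=\mathcal E_{\rm al}\cup\{e_{j,x^{(j)}}:j\in[c]\}.$$
Let $X_e(m)$ be the symbol on $e$ in the error-free execution with message $m$. The list $(X_e(m):e\in\mathcal L)$ takes at most $2^{Nf(\mathcal L)}<2^{NR}$ values. Hence there are messages $m\ne m'$ with
$$X_e(m)=X_e(m')\qquad(e\in\mathcal L).\tag{3}$$

Let $\mathcal K$ consist of

- the edge labelled $x^{(j)}$ on every lane of every constraint $j$;
- the gate edges of $g_{1,x_1},\dots,g_{k,x_k}$;
- any $z-z_0$ direct edges.

Then $|\mathcal K|=z$. Let $\mathcal K'$ consist of the other $z$ direct edges. In the first execution the message is $m$, and each $e\in\mathcal K$ is made to deliver $X_e(m')$. In the second the message is $m'$, and each $e\in\mathcal K'$ is made to deliver $X_e(m)$.

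The sink has no outgoing edges. In the second execution it therefore receives $X_e(m)$ on $\mathcal K'$ and $X_e(m')$ on all its other edges. We check that it receives the same in the first execution. This is clear for the direct edges.

Call a vertex *$m$-regular* if its inputs in the first execution equal its error-free inputs for $m$. Such a vertex sends $X_e(m)$ on each outgoing edge. Define *$m'$-regular* in the same way. The source is $m$-regular.

On each lane, the vertices before the attacked edge are $m$-regular. The head of the attacked edge receives the error-free symbol for $m'$ on that edge. If it has an incoming test edge, that edge belongs to $\mathcal L$, and by (3) it also delivers the error-free symbol for $m'$. So this vertex and all later vertices of the lane are $m'$-regular. In particular, every edge $e$ of the final trunk delivers $X_e(m')$.

By (3), a regular vertex of either kind sends $X_e(m')$ on each outgoing alarm edge. This settles the alarm trunks from lane vertices to the sink.

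The two ends of an unattacked lane edge are regular of the same kind, so its monitor is regular. The monitors of attacked edges feed only the gates $g_{i,x_i}$. Every other gate is therefore $m'$-regular. The gate edges of the $g_{i,x_i}$ lie in $\mathcal K$. Thus every gate edge $e$ delivers $X_e(m')$.

The sink receives the same symbols in both executions, a contradiction.

(2) Take the matrices of Lemma 1 and the message set $\mathbb F_2^\ell$. A symbol sent on a trunk is repeated on all its edges and decoded by majority, so it always arrives correctly. Let $y_{v_s}$ be the message. For any other lane vertex $v$, let $y_v$ be the symbol received on its incoming lane edge. The code is as follows.

- The source and each lane vertex $v$ send their value $y_v$ on all outgoing data edges.
- The monitor of $(u,v)$ sends one bit on its alarm trunks, equal to $1$ exactly when $y_u\ne y_v$.
- Each gate sends the ordered list of the bits from its monitors.
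- On a test edge $e_{j,\tau}=(u,v)$, vertex $u$ sends $H_{j,\tau}y_u$. Vertex $v$ sends one bit to the sink, equal to $1$ exactly when the received test symbol differs from $H_{j,\tau}y_v$.

Edge $e$ carries at most $Nf[\mathbf w]_e+O(1)$ bits, where the constant is independent of $N$. For every $\varepsilon>0$ and all large $N$, the code thus fits the flow $\mathbf f[\mathbf w]+\varepsilon\mathbf 1$. It remains to show that it corrects $z$ errors.

Suppose that two executions, with messages $m\ne m'$ and at most $z$ errors each, give the sink the same symbols. Define the *weight* of an edge as the number of these executions in which it is in error. The total weight is at most $2z$. The weight of a lane is the sum over its lane edges. We make three observations.

(i) Every direct edge has weight at least one, because different symbols are sent and the same symbol is received.

(ii) Every lane has weight at least one. Its last value reaches the sink reliably and so is the same in both executions, while its first value differs.

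(iii) Suppose that a lane of constraint $j$ has weight exactly one, and that its erroneous edge has label $\tau$. Then the gate edge of $g_{i,\tau_i}$ has positive weight for every $i\in\mathcal I_j$. Indeed, the monitor of the erroneous edge sends $1$ in one execution and $0$ in the other. Each of these gates sends different lists, but the sink receives the same list.

Let $c'$ be the number of constraints with no lane of weight one. By (ii), the lanes have total weight at least $(d+1)(c+c')$. At least $k-dc'$ variables occur in the scopes of the other constraints. By (iii), each such variable has a gate edge of positive weight. Together with (i), this gives
$$2z\ \ge\ (2z-z_0)+(d+1)(c+c')+(k-dc')\ =\ 2z+c'.$$
Hence $c'=0$ and all the estimates are equalities. Every lane has weight one, and every test edge has weight zero. For every variable $i$, exactly one gate $g_{i,x_i}$ has a gate edge of positive weight. By (iii), the erroneous edge of each lane of constraint $j$ has label $x^{(j)}$. So $x$ is a solution.

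Fix $j$, and let $(u,v)$ be the erroneous edge of its first lane. By symmetry, assume that this edge is in error in the execution with message $m$. In the other execution the lane is error-free, so its last value is $m'$ and $v$ sends the bit $0$. In the execution with message $m$ we have $y_u=m$. Also $y_v=m'$, since no later lane edge is in error and the last value is the same in both executions. The bit of $v$ reaches the sink reliably, so it is again $0$. As the test edge is not in error,
$$H_{j,x^{(j)}}m=H_{j,x^{(j)}}m'.$$
This holds for every $j$, contradicting Lemma 1. □

From now on, $\boldsymbol\psi^0$ denotes the prices that are $0$ on data edges and $1$ on all other edges. If $\Gamma$ has no solution, then $\mathbf 0\in\mathcal W_R(\Gamma)$. Theorem 1 therefore gives
$$\mathrm{Opt}(\boldsymbol\psi^0)=0\ \text{ if }\Gamma\text{ has no solution},\qquad \mathrm{Opt}(\boldsymbol\psi^0)\ge R\ \text{ otherwise}.\tag{4}$$

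### C. Comparison With the Cut-Set Bound and Route-Based Allocation

For a feasible instance, the cut-set program [1, eq. (7)] imposes two conditions on each cut. Forward flow at least $R$ must remain after deleting any $z$ edges. It must also remain after deleting two sets of at most $z$ edges, if both sets contain all backward edges of the cut. The refined program [1, eq. (8)] adds that an edge not leaving $v_s$ carries at most the total flow entering its tail. The route-based method [1, Algorithm 1] puts flow $R/n_r$ on $2z+n_r$ edge-disjoint paths, for some $n_r\ge1$.

None of these methods separates the two cases of (4).

*Proposition 1:* On every $\mathcal G(\Gamma,z)$ with prices $\boldsymbol\psi^0$, both programs have value $0$, and the route-based allocation costs at least $R$.

*Proof:* Monitors have no outgoing data edges. So the largest number of edge-disjoint source-sink paths made of data edges is $(2z-z_0)+(d+1)c=2z-k>z$. Hence $\mathbf f[\mathbf 0]$ satisfies the first cut condition.

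If directions are ignored, the data trunks connect $v_s$ to $v_t$. Every cut is therefore crossed by a data trunk. If it crosses backwards, there are more than $z$ backward edges and the second condition is vacuous. If it crosses forwards, one of its edges survives any $2z$ deletions. The additional constraint holds because every lane vertex other than $v_s$ receives flow $R$. Thus both programs admit $\mathbf f[\mathbf 0]$, which has cost zero.

Among any $2z+n_r$ edge-disjoint paths, at least $n_r$ contain an edge of price one. The route-based allocation therefore costs at least $R$. □

## IV. Hardness of Approximating the Minimum Cost

### A. Prices Zero and One

*Theorem 2 (No Finite Ratio):* Let the input be an acyclic network, an integer $z$, and prices in $\{0,1\}$, with $R=1$ and $\mathcal F_{1,z}\ne\varnothing$. Consider the task of distinguishing $\mathrm{Opt}\ge1$ from $\mathrm{Opt}=0$.

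1) The task is NP-hard.

2) It is W[1]-hard with parameter $z$.

3) Under ETH, it cannot be solved in time $h(z)|\mathcal E|^{o(z/\log z)}$ for any computable function $h$.

An approximation algorithm with any finite ratio solves this task, even if the ratio depends on the instance. All three lower bounds therefore apply to it.

*Proof:* Use $\mathcal G(\Gamma,z_0)$ with prices $\boldsymbol\psi^0$ and apply (4). Unused variables can be deleted beforehand, and an instance with an empty list has no solution.

(1) A 3-CNF formula is a constraint instance with $q=2$ and $d=3$. By (1), the network has polynomial size.

(2) To ask whether a graph has a clique of size $k\ge2$, take its vertices as the domain and require every pair of the $k$ variables to be adjacent. Then $d=2$ and $z_0=3\binom k2+k$. The clique problem is W[1]-hard with parameter $k$ [11].

(3) Marx [12] proved that, under ETH, instances with $d=2$ and $c$ constraints cannot be decided in time $h(c)q^{o(c/\log c)}$ for any computable $h$; see also [13, Theorem 1.4]. For such instances $k\le2c$, so $3c\le z_0\le5c$ and $|\mathcal E|=O(c^2q^2)$. An algorithm with the stated running time would contradict his theorem. □

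### B. Identical Prices

Hardness persists without free edges or parallel edges.

*Theorem 3 (Identical Prices):* Let $R=1$, let all prices be one, and let $z$ be part of the input. Disjoint-path allocation has ratio at most $|\mathcal E|$. For every fixed $\varepsilon\in(0,1)$, achieving ratio $|\mathcal E|^{1-\varepsilon}$ is NP-hard, even in acyclic networks without parallel edges.

We replace prices by path lengths, using a lemma proved in Appendix B.

*Lemma 2:* Obtain $\mathcal G'$ from $\mathcal G$ by replacing each edge $e$ with a path of $\lambda_e\ge1$ edges. The minimum cost in $\mathcal G'$ with all prices one equals the minimum cost in $\mathcal G$ with prices $\psi_e=\lambda_e$.

*Proof of Theorem 3:* In a feasible instance, every source-sink cut has more than $2z$ forward edges [1, Theorem 1]. By Menger's theorem there are $2z+1$ edge-disjoint paths. Repeating the message on them costs at most $|\mathcal E|$. Every feasible flow costs at least one, since the edges entering $v_t$ must carry the message. This proves the upper bound.

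For the lower bound, let $\Gamma$ come from a 3-CNF formula, and let $n\ge2$ be the number of edges of $\mathcal G(\Gamma,z_0)$. Put $\Lambda=n^{\lceil3/\varepsilon\rceil}$. Apply Lemma 2 with $\lambda_e=2$ on data edges and $\lambda_e=\Lambda$ elsewhere. The new network has no parallel edges and has $n'\le n\Lambda$ edges.

By Theorem 1, its minimum cost is at most $2n$ if $\Gamma$ has no solution, and at least $\Lambda$ otherwise. Since $\Lambda^\varepsilon\ge n^3$,
$$2n\,(n')^{1-\varepsilon}<2n^2\Lambda^{1-\varepsilon}\le\Lambda.$$
An algorithm with ratio $(n')^{1-\varepsilon}$ would distinguish the two cases. □

### C. Capacity of a Given Flow

The capacity of a flow $\mathbf f$ is the supremum of the rates $R$ with $\mathbf f\in\mathcal F_{R,z}$. It can be computed from a minimum cut when all edge flows are equal [2]. Two distinct values already make it hard to approximate.

*Corollary 1:* Fix an integer $K\ge1$. With $z$ part of the input, it is NP-hard to approximate the capacity within a factor $|\mathcal E|^K$, even in acyclic networks whose edge flows all belong to $\{1,|\mathcal E|^{K+2}\}$.

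*Proof:* Let $\Gamma$ come from a 3-CNF formula. In $\mathcal G(\Gamma,z_0)$, give data edges flow $|\mathcal E|^{K+2}$ and all other edges flow one. By Theorem 1, the capacity is at least $|\mathcal E|^{K+2}$ if $\Gamma$ has no solution, and at most $|\mathcal E|$ otherwise. □

## V. Lower Bound on the Size of Linear Programs

### A. Statement

The programs of [1] minimize the cost over a polyhedron chosen without reference to the prices. We now allow any program of this form, with any number of auxiliary variables. Throughout this section $R=1$.

*Definition 2 (Linear Model):* Fix $\mathcal G$ and $z$. A *linear model of size $\sigma$* is a nonempty polyhedron $\mathcal Q\subseteq\mathbb R_{\ge0}^{\mathcal E}$ that is an affine image of the solution set of $\sigma$ linear inequalities and any number of linear equations. It has *ratio* $\rho$ if
$$\min_{\mathbf f\in\mathcal Q}\langle\boldsymbol\psi,\mathbf f\rangle\ \le\ \mathrm{Opt}(\boldsymbol\psi)\ \le\ \rho\min_{\mathbf f\in\mathcal Q}\langle\boldsymbol\psi,\mathbf f\rangle\qquad\text{for all }\boldsymbol\psi\ge\mathbf 0.\tag{5}$$

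The model may depend on $\mathcal G$ and $z$ in any way and need not be efficiently constructible. A polyhedron of achievable flows that is always within a factor $\rho$ of optimal is also covered, after scaling by $1/\rho$.

*Theorem 4 (Size of Linear Models):* There is an absolute constant $\delta>0$ with the following property. For all integers $z\ge1/\delta$ and $n\ge z^{1/\delta}$, there is an acyclic network with at most $n$ edges and $\mathcal F_{1,z}\ne\varnothing$ for which every linear model of ratio $n^\delta$ has size at least $n^{\delta z}$.

Thus, for fixed large $z$, the degree of any polynomial size bound must grow linearly with $z$. Taking $n=\lceil z^{1/\delta}\rceil$ gives the lower bound $2^{\Omega(n^\delta)}$.

### B. Preliminary

The *nonnegative rank* $\mathrm{rank}_+(M)$ of a nonnegative matrix is the least number of nonnegative rank-one matrices with sum $M$. For a nonnegative function $\varphi$ on a Boolean cube, $\deg_+\varphi$ is the least $D$ such that $\varphi$ is a sum of nonnegative functions, each depending on at most $D$ variables. Its degree as a multilinear polynomial is $\deg\varphi$.

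We use two published results. The first is the Sherali–Adams consequence of the sum-of-squares lower bound for parity equations.

*Lemma 3 (Grigoriev [14], Schoenebeck [15]):* There are constants $\alpha>0$, $\Delta\ge1$, and $r_0$ with the following property. For every $r\ge r_0$ there is an unsatisfiable system of at most $\Delta r$ parity equations, each on three of $r$ Boolean variables, and a linear functional $\widetilde{\mathbb E}$ on real functions on $\{0,1\}^r$, such that

- $\widetilde{\mathbb E}[1]=1$;
- $\widetilde{\mathbb E}[\varphi]\ge0$ whenever $\varphi\ge0$ depends on at most $\alpha r$ variables;
- $\widetilde{\mathbb E}[\mathrm{Viol}]=0$, where $\mathrm{Viol}$ counts the violated equations.

*Lemma 4 (Kothari, Meka, and Raghavendra [16, Theorem 1.7]):* There are constants $\beta,C>0$ and, for every power of two $q$, a function $\theta:[q]\times[q]\to\{0,1\}$ with the following property. Let $\varphi:\{0,1\}^\nu\to\mathbb R_{\ge0}$ have mean one under the uniform distribution, and let $q\ge\nu^C$. Then the matrix
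$$\big(\varphi(\theta(x_1,y_1),\dots,\theta(x_\nu,y_\nu))\big)_{x,y\in[q]^\nu}$$
has nonnegative rank at least $q^{\beta(\deg_+(\varphi+1/\nu)-8\deg\varphi)}$.

Write $\theta(x,y)$ for the list of bits $\theta(x_i,y_i)$. Appendix C combines the two results as follows.

*Lemma 5:* Take the system of Lemma 3, a number $\rho>1$, and a power of two $q\ge(3\Delta r\rho)^C$. The matrix
$$M(x,y)=\mathrm{Viol}(\theta(x,y))-1/\rho,\qquad x,y\in[q]^r,$$
satisfies $\mathrm{rank}_+(M)\ge q^{\beta(\alpha r-24)}$.

### C. Proof of the Lower Bound

We realize the rows of $M$ by prices and its columns by feasible flows in a single network. A small linear model then yields a small factorization of $M$, by the method of Yannakakis [17] in its approximate form [18].

*Proof of Theorem 4:* Put $r=\lfloor z/(4\Delta+1)\rfloor$ and $\rho=n^\delta$. Let $q$ be the largest power of two not exceeding $n^{1/4}$. By hypothesis, $1/\delta\le z\le n^\delta$. So, if $\delta$ is a sufficiently small absolute constant,
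$$r\ge\max\Big\{r_0,\ \frac{48}{\alpha},\ \frac{z}{8\Delta+2}\Big\},\qquad(3\Delta r\rho)^C\le(3\Delta n^{2\delta})^C\le n^{1/5}\le q.\tag{6}$$

Take the system of Lemma 3. Define $\Gamma$ on the variables that occur in it, with domain $[q]$. For each equation $j$, let $\mathcal I_j$ be its three variables, and allow all tuples: $\mathcal T_j=[q]^{\mathcal I_j}$. Every assignment is then a solution. We have $z_0=4c+k\le(4\Delta+1)r\le z$, so $\mathcal G(\Gamma,z)$ is defined. By (1), it has $O(z^2q^3)=O(n^{2\delta+3/4})$ edges, which is at most $n$ for small $\delta$. Its feasible region is nonempty by Theorem 1.

For $x\in[q]^r$, let $\boldsymbol\psi^x$ be one on the alarm edges and on the edges $e_{j,x^{(j)}}$, and zero elsewhere. Part 1) of Theorem 1 gives
$$\mathrm{Opt}(\boldsymbol\psi^x)\ge1.\tag{7}$$

For $y\in[q]^r$, let $w^y_{j,\tau}$ be one if the bits $(\theta(\tau_i,y_i):i\in\mathcal I_j)$ violate equation $j$, and zero otherwise. The system is unsatisfiable, so for every $x$,
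$$\langle\boldsymbol\psi^x,\mathbf f[\mathbf w^y]\rangle=\sum_jw^y_{j,x^{(j)}}=\mathrm{Viol}(\theta(x,y))\ge1.\tag{8}$$
Thus $\mathbf w^y\in\mathcal W_1(\Gamma)$, and part 2) of Theorem 1 gives $\mathbf f[\mathbf w^y]\in\mathcal F_{1,z}$.

Let $\mathcal Q$ be a linear model of size $\sigma$ and ratio $\rho$, and put $\mathcal Q^+=\mathcal Q+\mathbb R^{\mathcal E}_{\ge0}$. Then $\mathcal F_{1,z}\subseteq\mathcal Q^+$. Otherwise a linear functional would be smaller at some feasible flow than its minimum on $\mathcal Q^+$. Its coefficients would be nonnegative, since it is bounded below on $\mathcal Q^+$. This would contradict the left inequality in (5).

Write $\mathcal Q^+=\pi(\mathcal P)$, where $\pi$ is affine and $\mathcal P$ is defined by equations and by $\sigma+|\mathcal E|$ affine inequalities $s_l(p)\ge0$. By (7) and the right inequality in (5), the function $\langle\boldsymbol\psi^x,\pi(p)\rangle-1/\rho$ is nonnegative on $\mathcal P$. Farkas' lemma gives numbers $a_0(x),a_l(x)\ge0$ with
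$$\langle\boldsymbol\psi^x,\pi(p)\rangle-1/\rho=a_0(x)+\sum_la_l(x)s_l(p)\qquad(p\in\mathcal P).$$
Choose $p_y\in\mathcal P$ with $\pi(p_y)=\mathbf f[\mathbf w^y]$. By (8),
$$M(x,y)=a_0(x)+\sum_la_l(x)s_l(p_y).$$
Hence $\mathrm{rank}_+(M)\le\sigma+n+1$. Lemma 5 and (6) now yield
$$\sigma+n+1\ \ge\ q^{\alpha\beta r/2}\ \ge\ n^{\gamma z},\qquad\gamma=\frac{\alpha\beta}{80\Delta+20}.$$
Finally, take $\delta\le\gamma/3$. Since $\delta z\ge1$ and $n\ge2$, we have $n^{\gamma z}\ge n^2\cdot n^{\delta z}\ge n^{\delta z}+n+1$. Therefore $\sigma\ge n^{\delta z}$. □

## VI. Conclusion

Unless P = NP, the allocation problem of [1] has no polynomial-time solution, exact or approximate, when the number of errors is part of the input. For identical prices, disjoint paths already attain the best possible exponent in the approximation ratio. Adding constraints or auxiliary variables to the cut-set program has its own unconditional limit: for large $z$, a price-independent linear model needs $|\mathcal E|^{\Omega(z)}$ inequalities in the worst case, even for a small polynomial ratio.

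These results concern the dependence on $z$. We do not prove NP-hardness for any fixed $z$, and Theorem 4 does not apply to small values such as $z=1$.

## Appendix A: Proof of Lemma 1

Choose all matrix entries independently and uniformly from $\mathbb F_2$. Fix a solution $x$ and a nonzero $\xi\in\mathbb F_2^\ell$. Since $\mathbf w\in\mathcal W_R(\Gamma)$, the matrices $H_{j,x^{(j)}}$ have at least $NR+\kappa$ rows in total. They all annihilate $\xi$ with probability at most $2^{-NR-\kappa}$.

There are at most $q^k2^{NR+1}$ pairs $(x,\xi)$. The probability that this happens for some pair is at most $q^k2^{1-\kappa}\le1/2$. Suitable matrices therefore exist. □

## Appendix B: Proof of Lemma 2

The cost is continuous, so it suffices to compare flows that carry codes.

Given a $z$-error-correcting code on $\mathbf f$ in $\mathcal G$, let the inner vertices of each path in $\mathcal G'$ forward what they receive. At most $z$ errors in $\mathcal G'$ change the outputs of at most $z$ paths. The resulting code corrects $z$ errors and costs $\sum_e\lambda_ef_e$.

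Conversely, take a $z$-error-correcting code on a flow in $\mathcal G'$. On the path replacing $e$, select an edge of least flow, and call this flow $f_e$. In $\mathcal G$, let the tail of $e$ simulate the inner vertices before the selected edge, and let the head of $e$ simulate those after it. An execution with at most $z$ errors in $\mathcal G$ then simulates one in $\mathcal G'$ with at most $z$ errors, all on selected edges. So $\mathbf f$ carries a $z$-error-correcting code. The total flow on the path replacing $e$ is at least $\lambda_ef_e$, so the cost has not increased. □

## Appendix C: Proof of Lemma 5

Put $\nu=\lceil2\Delta r\rho\rceil$. Then $r\le\nu\le3\Delta r\rho$, so $q\ge\nu^C$. Let $\mu$ be the mean of $\mathrm{Viol}-1/\rho$. Since $1\le\mathrm{Viol}\le\Delta r$, we have $0<\mu\le\Delta r$. Regard
$$\varphi=(\mathrm{Viol}-1/\rho)/\mu$$
as a function of $\nu$ variables that ignores the last $\nu-r$. It is nonnegative, has mean one, and has degree at most three. Moreover,
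$$\varphi+\frac1\nu=\frac{\mathrm{Viol}-\eta}{\mu},\qquad\eta=\frac1\rho-\frac\mu\nu\ge\frac1{2\rho}>0.$$

Suppose that $\deg_+(\varphi+1/\nu)\le\alpha r$. Fixing the ignored variables then expresses $\mathrm{Viol}-\eta$ as a sum of nonnegative functions on $\{0,1\}^r$, each depending on at most $\alpha r$ variables. Applying $\widetilde{\mathbb E}$ gives $-\eta\ge0$, a contradiction.

By Lemma 4, the matrix associated with $\varphi$ thus has nonnegative rank at least $q^{\beta(\alpha r-24)}$. That matrix is $M/\mu$ with rows and columns repeated, so it has the same nonnegative rank as $M$. □
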